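\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gph}{gph}

\begin{document}

\title[On Lipschitz continuity of nonexpansive retractions]
{On Lipschitz continuity of nonexpansive retractions onto convex moving sets}
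\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct nonexpansive retractions onto closed convex sets which return a nearest point up to a factor $1+\eps$ and which, unlike the metric projection, are Lipschitz functions of the set. The construction covers all closed convex subsets of $\R^n$ and all polyhedra with $n$ constraints in a Hilbert space, and it needs no constraint qualification. The Lipschitz constant has order $\sqrt{n/\eps}$, which is optimal in both $n$ and $\eps$. Locally, such retractions exist if and only if the moving set is Lipschitz-like.
\end{abstract}
\maketitle

\section{Introduction}

The metric projection $P_K(v)$ of a point $v$ of a real Hilbert space $\HH$ onto a nonempty closed convex set $K$ is nonexpansive in $v$. As a function of $K$ it is only H\"older continuous, with exponent $1/2$ \cite{AW}. Conditions which restore the exponent $1$ have been sought mainly for polyhedral moving sets
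\begin{equation}\label{eq:C}
C(p)=\left\{x\in\HH\ \bigg|\
\begin{array}{ll}
\ip{x}{g_i(p)}=f_i(p),& i\in I_1,\\
\ip{x}{g_i(p)}\le f_i(p),& i\in I_2
\end{array}\right\}.
\end{equation}
Here $I_1\cup I_2=\{1,\dots,m\}$, the parameter $p$ runs over a subset $\DD$ of a normed space, and $f_i,g_i$ are locally Lipschitz.

Put $P(v,p):=P_{C(p)}(v)$. Building on the full stability theory of Mordukhovich, Nghia and Pham \cite{MNP}, Bednarczuk and Rutkowski \cite{BR2} proved the local estimate
\begin{equation}\label{eq:BR}
\|(v_1-v_2)-2[P(v_1,p_1)-P(v_2,p_2)]\|\le\|v_1-v_2\|+\ell^0\|p_1-p_2\|.
\end{equation}
It says that $P$ is firmly nonexpansive in $v$ and Lipschitz in $p$. They assume the relaxed constant rank constraint qualification (RCRCQ) and a stability condition on the representation \eqref{eq:C}. Strict feasibility cannot replace these assumptions. This was discovered by Robinson \cite{Rob}, and the following planar version of his example is taken, up to notation, from \cite[Example 2]{ALP}.

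\begin{example}\label{ex:Robinson}
Let $p=(s,t)\in\R^2$, $\bar v=(0,1)$ and
\[
C(p)=\{x\in\R^2\mid x_2\le0,\ x_2-sx_1\le-t\}.
\]
The point $(0,-1)$ is strictly feasible for $p$ near $0$. We have $P(\bar v,(s,0))=(0,0)$ and $P(\bar v,(s,s^2/2))=(s/2,0)$. Hence $P(\bar v,\cdot)$ is not Lipschitz near $0$.
\end{example}

Lipschitz dependence on $p$ matters when the projection appears in a differential equation or a feedback law (see \cite{MAC}), and substitutes for $P$ have therefore been proposed. The classical one, from the parametrization theory of multifunctions, is the Steiner point of $K\cap B(v,2\dist(v,K))$; see \cite[Chapter 9]{AF} and \cite{Orn}. It is a retraction, and it is Lipschitz in $(v,K)$. The resulting bound in $v$, however, contains the Lipschitz constant of the Steiner point, which has order $\sqrt n$ in $\R^n$ \cite{PY}. Thus it does not provide the nonexpansiveness on which projection methods rest. Agrawal, Lee and Panagou \cite{ALP} project onto a ball contained in $C(p)$. Their map is nonexpansive, but it moves feasible points and may be far from $P$.

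We ask whether a retraction can be nonexpansive in the point, Lipschitz in the set and close to the projection, all at once and without any rank assumption. We prove that it can. For every $\eps\in(0,1]$ we construct retractions $R_\eps(\cdot,K)$ onto $K$ such that
\begin{multline}\label{eq:main}
\|(1-\eps)(v_1-v_2)-2[R_\eps(v_1,K_1)-R_\eps(v_2,K_2)]\|\\
\le(1+\eps)\|v_1-v_2\|+18\sqrt{n/\eps}\;d_H(K_1,K_2),
\end{multline}
where $d_H$ is the Hausdorff distance. In particular, $R_\eps(v,K)$ is a nearest point up to the factor $1+\eps$, and
\begin{equation}\label{eq:main2}
\|R_\eps(v_1,K_1)-R_\eps(v_2,K_2)\|\le\|v_1-v_2\|+9\sqrt{n/\eps}\;d_H(K_1,K_2).
\end{equation}
The sets may be arbitrary nonempty closed convex subsets of $\R^n$, or polyhedra in $\HH$ with at most $n$ constraints. They need not be bounded or have interior points. The order $\sqrt{n/\eps}$ cannot be improved. So the obstruction in Example \ref{ex:Robinson} exists only at $\eps=0$, and we determine, up to an absolute factor, the cost of removing it.

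The point $R_\eps(v,K)$ is the mean of the minimizers of $\|y-v\|-\ip{\theta}{y}$ over $y\in K$, as $\theta$ runs over a small ball. This is an instance of the functional Steiner point, which Sellke \cite{Sel} introduced for chasing convex bodies; see \cite{MG} for a recent related selector. The divergence theorem gives Lipschitz dependence on $K$, as it does for the classical Steiner point. Our main contribution concerns the dependence on $v$. The individual minimizers are not nonexpansive in $v$: for a half-space they are oblique projections. We show that their mean is nonexpansive nevertheless. To our knowledge, even the existence of retractions satisfying \eqref{eq:main2} with some finite constant in front of $d_H$ is new.

Section \ref{sec:facts} fixes the terminology. Section \ref{sec:tilt} contains the key inequality for normal vectors (Proposition \ref{prop:key}). In Section \ref{sec:mean} we integrate it and obtain the retractions in finite dimension. Section \ref{sec:order} transfers them to Hilbert spaces. In Section \ref{sec:main} we prove the estimate \eqref{eq:main} (Theorem \ref{th:main}), its optimality (Theorem \ref{th:lower}) and the local characterization (Theorem \ref{th:local}), followed by corollaries. Section \ref{sec:conclusion} gives closing remarks, and the Appendix contains one auxiliary lemma.

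\section{Underlying facts}\label{sec:facts}

All convex sets below are nonempty and closed. The Hausdorff distance may take the value $+\infty$. The normal cone to $K$ at $x\in K$ is
\[
N(x;K):=\{\xi\mid\ip{\xi}{z-x}\le0\ \text{ for all } z\in K\}.
\]
If $x=P_K(v)$, then $v-x\in N(x;K)$, and so
\begin{equation}\label{eq:pyth}
\|z-v\|^2\ge\|x-v\|^2+\|z-x\|^2\qquad\text{for all }z\in K.
\end{equation}
A \emph{retraction} onto $K$ is a mapping $R:\HH\to K$ with $R(v)=v$ for $v\in K$.

\begin{definition}
Let $\eps\in[0,1]$. A retraction $R$ onto $K$ is \emph{$\eps$-firm} if
\begin{equation}\label{eq:firm}
\|(1-\eps)(v_1-v_2)-2[R(v_1)-R(v_2)]\|\le(1+\eps)\|v_1-v_2\|
\end{equation}
for all $v_1,v_2\in\HH$.
\end{definition}

In the language of fixed point theory, \eqref{eq:firm} means that $R$ is $\frac{1+\eps}2$-averaged. For $\eps=0$ it is firm nonexpansiveness, which $P_K$ satisfies. For $\eps=1$ it is nonexpansiveness.

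\begin{proposition}\label{prop:firm}
An $\eps$-firm retraction $R$ onto $K$ is nonexpansive, and
\[
\|v-R(v)\|\le(1+\eps)\dist(v,K)\qquad\text{for all }v\in\HH.
\]
In particular, $P_K$ is the only $0$-firm retraction onto $K$.
\end{proposition}

\begin{proof}
Nonexpansiveness follows from \eqref{eq:firm} and the triangle inequality. For $v_1=v$ and $v_2=P_K(v)$, the vector on the left of \eqref{eq:firm} equals
\[
2(v-R(v))-(1+\eps)(v-P_K(v)).
\]
The triangle inequality now gives the second assertion.
\end{proof}

\begin{definition}
A multifunction $C:\DD\rightrightarrows\HH$ is \emph{Lipschitz-like} around $(\bar p,\bar x)$, where $\bar x\in C(\bar p)$, if there are $\ell>0$ and neighbourhoods $U$ of $\bar p$ and $V$ of $\bar x$ such that
\begin{equation}\label{eq:aubin}
\dist(z,C(p_2))\le\ell\|p_1-p_2\|\qquad\text{for all }p_1,p_2\in U,\ z\in C(p_1)\cap V.
\end{equation}
\end{definition}

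We recall two results for comparison; our proofs do not use them. The multifunction \eqref{eq:C} is Lipschitz-like around $(\bar p,\bar x)$ if RCRCQ holds there and $\dist(\bar x,C(p))\to0$ as $p\to\bar p$ \cite[Theorem 9]{BR1}. If it is Lipschitz-like around $(\bar p,\bar x)$ and $\bar x=P(\bar v,\bar p)$, then \eqref{eq:BR} holds near $(\bar v,\bar p)$ exactly when
\begin{equation}\label{eq:graph}
p\mapsto\gph N(\cdot\,;C(p))\quad\text{is Lipschitz-like around }(\bar p,\bar x,\bar v-\bar x);
\end{equation}
see \cite[Theorem 6.5]{MNP} and \cite[Section 2]{BR2}.

We shall use a local version of the Hausdorff distance. For $v\in\HH$ and $\eps\in(0,1]$ put
\[
K^{v,\eps}:=\{z\in K\mid\|z-P_K(v)\|\le\sqrt\eps\,\dist(v,K)\}
\]
and
\begin{equation}\label{eq:delta}
\delta_{v,\eps}(K,L):=\max\Big\{\sup_{z\in K^{v,\eps}}\dist(z,L),\ \sup_{z\in L^{v,\eps}}\dist(z,K)\Big\}\le d_H(K,L).
\end{equation}
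This quantity is always finite, even for unbounded polyhedra with rotating normals.

\section{Tilted projections and normal vectors}\label{sec:tilt}

In this section and the next, $F$ is a Euclidean space of finite dimension $k\ge1$ and $K\subset F$ is convex. For $v,\theta\in F$ with $\|\theta\|<1$ consider the problem
\begin{equation}\label{eq:w}
w_K(\theta,v):=\max_{y\in K}\big\{\ip{\theta}{y}-\|y-v\|\big\}.
\end{equation}
It amounts to minimizing $j(y-v)$ over $K$, where $j(z):=\|z\|-\ip{\theta}{z}$. Since $j(z)\ge(1-\|\theta\|)\|z\|$, a solution exists.

The solution is unique. If $v\in K$, it is $v$. If $v\notin K$ and $y,y'$ are solutions, then so is their midpoint. This forces equality in the triangle inequality, so $y'-v=t(y-v)$ with $t>0$. As $j(y'-v)=j(y-v)>0$, we get $t=1$.

We denote the solution by $y(\theta,v)$ and call it the \emph{tilted projection}. It satisfies $(1-\|\theta\|)\|y(\theta,v)-v\|\le2\dist(v,K)$. Thus the mapping $y$ is locally bounded. It has closed graph, so it is continuous. Put
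\[
u(\theta,v):=\begin{cases}
\dfrac{y(\theta,v)-v}{\|y(\theta,v)-v\|}&\text{if }v\notin K,\\[2mm]
\theta&\text{if }v\in K,
\end{cases}
\qquad\quad\xi(\theta,v):=\theta-u(\theta,v).
\]
These mappings are bounded and Borel measurable. The optimality condition for \eqref{eq:w} reads
\begin{equation}\label{eq:opt}
\xi(\theta,v)\in N(y(\theta,v);K).
\end{equation}

\begin{lemma}\label{lem:derivatives}
The function $w_K(\cdot,v)$ is continuously differentiable on the open unit ball, with gradient $y(\cdot,v)$. Moreover, for $v_1,v_2\in F$ and $v(t):=v_2+t(v_1-v_2)$,
\begin{equation}\label{eq:dv}
w_K(\theta,v_1)-w_K(\theta,v_2)=\int_0^1\ip{u(\theta,v(t))}{v_1-v_2}\,dt.
\end{equation}
\end{lemma}

\begin{proof}
The function $w_K(\cdot,v)$ is a maximum of affine functions, and $y(\cdot,v)$ is a continuous selection of its subdifferential. This gives the first assertion.

Let $y,u,\xi$ be the values at $(\theta,v)$. Then $w_K(\theta,v)=\ip{\xi}{y}+\ip{u}{v}$. For $z\in K$ and $v'\in F$, the bound $\|u\|\le1$ and \eqref{eq:opt} give
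\[
\ip{\theta}{z}-\|z-v'\|\le\ip{\xi}{z}+\ip{u}{v'}\le\ip{\xi}{y}+\ip{u}{v'}.
\]
Hence $w_K(\theta,v')\le w_K(\theta,v)+\ip{u(\theta,v)}{v'-v}$ for all $v,v'$. So $w_K(\theta,\cdot)$ is concave and Lipschitz, with supergradient $u(\theta,\cdot)$, and \eqref{eq:dv} follows.
\end{proof}

\begin{lemma}\label{lem:product}
Let $v\notin K$ and $\|\theta_\pm\|<1$. Put $u_\pm:=u(\theta_\pm,v)$ and $\xi_\pm:=\xi(\theta_\pm,v)$. Then
\begin{equation}\label{eq:product}
\ip{\xi_+}{u_+}\,\ip{\xi_-}{u_-}\le\ip{\xi_+}{u_-}\,\ip{\xi_-}{u_+},
\end{equation}
and all four inner products are negative.
\end{lemma}

\begin{proof}
Write $y(\theta_\pm,v)=v+r_\pm u_\pm$ with $r_\pm>0$. We have $\ip{\xi_\pm}{u_\pm}=\ip{\theta_\pm}{u_\pm}-1<0$. By \eqref{eq:opt},
\[
r_-\ip{\xi_+}{u_-}\le r_+\ip{\xi_+}{u_+}<0,\qquad
r_+\ip{\xi_-}{u_+}\le r_-\ip{\xi_-}{u_-}<0.
\]
Multiply these inequalities and cancel $r_+r_-$.
\end{proof}

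\begin{lemma}\label{lem:near}
Let $v\notin K$, $u_0:=u(0,v)$ and $\|\theta\|\le\rho<1$. Then
\[
\|y(\theta,v)-P_K(v)\|\le\frac{2\rho}{1-\rho^2}\dist(v,K),\qquad
\ip{u(\theta,v)}{u_0}\ge\sqrt{1-\rho^2}.
\]
\end{lemma}

\begin{proof}
Let $y:=y(\theta,v)$, $d:=\dist(v,K)$ and $s:=\|y-P_K(v)\|$. Comparing $y$ with $P_K(v)$ in \eqref{eq:w} we get $\|y-v\|\le d+\rho s$. By \eqref{eq:pyth}, $d^2+s^2\le(d+\rho s)^2$, which gives the first inequality.

Let $u:=u(\theta,v)$ and $c:=\ip{u}{u_0}$. Apply Lemma \ref{lem:product} with $\theta_+=\theta$ and $\theta_-=0$, so that $\xi_-=-u_0$. We obtain $c>0$ and $1-\ip{\theta}{u}\le c\,(c-\ip{\theta}{u_0})$. Therefore
\[
1-c^2\le\ip{\theta}{u-cu_0}\le\rho\sqrt{1-c^2},
\]
and so $1-c^2\le\rho^2$.
\end{proof}

The next proposition says that, on a sphere of radius $\rho$, the mapping $\xi(\cdot,v)$ is almost firmly nonexpansive. The error of first order in $\rho$ is linear in the midpoint of the two tilts. This will make it negligible after integration.

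\begin{proposition}\label{prop:key}
Let $v\notin K$, $u_0:=u(0,v)$ and $\|\theta_+\|=\|\theta_-\|=\rho\le1/4$. Write $\theta_\pm=\bar\theta\pm h$ and $\xi(\theta_\pm,v)=\bar\xi\pm a$. Then
\begin{equation}\label{eq:key}
\ip{h}{a}\ge(1-3\rho^2)\|a\|^2+\ip{\bar\theta}{a}\,\ip{u_0}{a}.
\end{equation}
\end{proposition}

\begin{proof}
Write $u(\theta_\pm,v)=\bar u\pm b$. Then $\bar\theta=\bar\xi+\bar u$ and $h=a+b$. Put
\[
A:=-\ip{\bar\xi}{\bar u},\qquad D:=\ip{a}{b},\qquad
\alpha:=\ip{\bar\xi}{b},\qquad\beta:=\ip{\bar u}{a}.
\]
The number $-A$ is the mean of the four inner products in Lemma \ref{lem:product}, so $A>0$. Inequality \eqref{eq:product} takes the form
\[
(A-D)^2-(\alpha+\beta)^2\le(A+D)^2-(\alpha-\beta)^2,
\]
that is, $AD\ge-\alpha\beta$.

Since $\|\bar u+b\|=\|\bar u-b\|$ and $\|\theta_+\|=\|\theta_-\|$, we have $\ip{\bar u}{b}=0$ and $\ip{\bar\theta}{a+b}=0$. Hence $\alpha=\ip{\bar\theta}{b}=-\ip{\bar\theta}{a}$, and
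\[
\ip{h}{a}=\|a\|^2+D\ge\|a\|^2+\ip{\bar\theta}{a}\,\ip{\bar u/A}{a}.
\]
As $\|\bar\theta\|\le\rho$, it remains to show that $\|\bar u/A-u_0\|\le3\rho$.

By Lemma \ref{lem:near}, $\sqrt{1-\rho^2}\le\ip{\bar u}{u_0}\le\|\bar u\|\le1$. Thus the unit vector $z:=\bar u/\|\bar u\|$ satisfies
\[
\|z-u_0\|^2\le2-2\sqrt{1-\rho^2}\le\frac{2\rho^2}{2-\rho^2}\le\frac{32}{31}\rho^2\le\Big(\frac{12}{11}\rho\Big)^2.
\]
Since $A=\ip{\bar u-\bar\theta}{\bar u}$, we have $\bar u/A=z/s$, where
\[
s:=\|\bar u\|-\ip{\bar\theta}{z}\in[1-\rho^2-\rho,\ 1+\rho].
\]
Consequently $|1-s|\le\frac54\rho$ and $s\ge\frac{11}{16}$, so $|1/s-1|\le\frac{20}{11}\rho$. Altogether,
\[
\|\bar u/A-u_0\|\le|1/s-1|+\|z-u_0\|\le\tfrac{32}{11}\rho\le3\rho.\qedhere
\]
\end{proof}

\section{Means of tilted projections}\label{sec:mean}

Fix $\eps\in(0,1]$ and put $\rho:=\sqrt\eps/4$. Let $B_\rho$ be the ball in $F$ with centre $0$ and radius $\rho$. Let $\sigma$ be the uniform probability measure on its boundary. Define
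\begin{equation}\label{eq:RF}
R^F_\eps(v,K):=\frac1{\vol B_\rho}\int_{B_\rho}y(\theta,v)\,d\theta,\qquad v\in F.
\end{equation}
This point belongs to $K$ by convexity, and it equals $v$ when $v\in K$. Since $2\rho/(1-\rho^2)\le\sqrt\eps$, Lemma \ref{lem:near} gives
\begin{equation}\label{eq:inK}
y(\theta,v)\in K^{v,\eps}\ \text{ for }\theta\in B_\rho,
\qquad\text{hence}\qquad R^F_\eps(v,K)\in K^{v,\eps}.
\end{equation}
By Lemma \ref{lem:derivatives} and the divergence theorem,
\begin{equation}\label{eq:div}
R^F_\eps(v,K)=\frac{k}{\rho^2}\int w_K(\theta,v)\,\theta\,d\sigma(\theta).
\end{equation}
We also use the identity
\begin{equation}\label{eq:iso}
\frac{k}{\rho^2}\int\ip{\theta}{e}\,\theta\,d\sigma(\theta)=e,\qquad e\in F.
\end{equation}

\begin{proposition}\label{prop:Gamma}
Let $v,e\in F$ and $\|e\|=1$. The vector
\[
\Gamma=\Gamma(e,v):=\frac{k}{\rho^2}\int\ip{\theta}{e}\,\xi(\theta,v)\,d\sigma(\theta)
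\]
satisfies $\|\Gamma\|^2\le(1+\eps)\ip{e}{\Gamma}$.
\end{proposition}

\begin{proof}
If $v\in K$, then $\Gamma=0$. Let $v\notin K$. We pair each point $\theta_+=\theta$ of the sphere with its mirror image $\theta_-=\theta-2\ip{\theta}{e}e$. In the notation of Proposition \ref{prop:key}, $h=\ip{\theta}{e}e$ and $\bar\theta=\theta-\ip{\theta}{e}e$. For $\sigma$-almost all $\theta$ we have $\ip{\theta}{e}\ne0$, and we put
\[
\gamma(\theta):=\frac{\xi(\theta_+,v)-\xi(\theta_-,v)}{2\ip{\theta}{e}},\qquad
d\mu:=\frac{k}{\rho^2}\ip{\theta}{e}^2\,d\sigma.
\]
By \eqref{eq:iso}, $\mu$ is a probability measure. Since $\xi$ is bounded, $\gamma$ is square integrable with respect to $\mu$. The invariance of $\sigma$ under $\theta\mapsto\theta_-$ and under $\theta\mapsto-\theta$ yields, respectively,
\begin{equation}\label{eq:means}
\int\gamma\,d\mu=\Gamma,\qquad\int\bar\theta\,d\mu=0.
\end{equation}

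Let $S:=(\int\|\gamma-\Gamma\|^2d\mu)^{1/2}$. Divide \eqref{eq:key} by $\ip{\theta}{e}^2$ and integrate with respect to $\mu$:
\[
\ip{e}{\Gamma}\ge(1-3\rho^2)(\|\Gamma\|^2+S^2)+\int\ip{\bar\theta}{\gamma}\,\ip{u_0}{\gamma}\,d\mu.
\]
In the last integral substitute $\gamma=\Gamma+(\gamma-\Gamma)$. By \eqref{eq:means}, the term $\ip{\bar\theta}{\Gamma}\ip{u_0}{\Gamma}$ has integral zero. The other three terms together contribute, in absolute value, at most
\[
2\rho\|\Gamma\|S+\rho S^2\le2\rho^2\|\Gamma\|^2+(\tfrac12+\rho)S^2.
\]
Since $\rho\le1/4$, we obtain
\[
\ip{e}{\Gamma}\ge(1-5\rho^2)\|\Gamma\|^2+(\tfrac12-\rho-3\rho^2)S^2\ge(1-\tfrac5{16}\eps)\|\Gamma\|^2.
\]
Finally, $(1+\eps)(1-\frac5{16}\eps)\ge1$ for $\eps\in(0,1]$.
\end{proof}

\begin{proposition}\label{prop:finite}
The mapping $R^F_\eps(\cdot,K)$ is an $\eps$-firm retraction of $F$ onto $K$. For convex sets $K,L\subset F$ and $v\in F$,
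\begin{equation}\label{eq:set}
\|R^F_\eps(v,K)-R^F_\eps(v,L)\|\le5\sqrt{k/\eps}\;\delta_{v,\eps}(K,L).
\end{equation}
\end{proposition}

\begin{proof}
Write $R:=R^F_\eps(\cdot,K)$ and let $e$ be a unit vector. We insert \eqref{eq:dv}, with $u=\theta-\xi$, into \eqref{eq:div}. By Fubini's theorem and \eqref{eq:iso},
\[
\ip{R(v_1)-R(v_2)}{e}=\int_0^1\ip{e-\Gamma(e,v(t))}{v_1-v_2}\,dt.
\]
Therefore
\begin{multline*}
\ip{(1-\eps)(v_1-v_2)-2[R(v_1)-R(v_2)]}{e}\\
=\int_0^1\ip{2\Gamma(e,v(t))-(1+\eps)e}{v_1-v_2}\,dt.
\end{multline*}
The inequality of Proposition \ref{prop:Gamma} is equivalent to $\|2\Gamma-(1+\eps)e\|\le1+\eps$. So the integral is at most $(1+\eps)\|v_1-v_2\|$. Taking the supremum over $e$ we get \eqref{eq:firm}.

Now put $\delta:=\delta_{v,\eps}(K,L)$ and let $\|\theta\|=\rho$. By \eqref{eq:inK}, the maximizer for $w_K(\theta,v)$ lies within distance $\delta$ of $L$. The objective in \eqref{eq:w} is $(1+\rho)$-Lipschitz in $y$, so
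\[
w_L(\theta,v)\ge w_K(\theta,v)-(1+\rho)\delta.
\]
The same holds with $K$ and $L$ interchanged. By \eqref{eq:iso} and the Cauchy--Schwarz inequality, $\int|\ip{\theta}{e}|\,d\sigma\le\rho/\sqrt k$. Hence \eqref{eq:div} gives
\[
\ip{R^F_\eps(v,K)-R^F_\eps(v,L)}{e}\le\frac{(1+\rho)\sqrt k}{\rho}\,\delta\le5\sqrt{k/\eps}\;\delta.\qedhere
\]
\end{proof}

\section{Sets of finite order}\label{sec:order}

The normals of a moving polyhedron need not stay in any fixed finite-dimensional subspace of $\HH$, and the dimension of their span may jump. We deal with this by applying \eqref{eq:RF} in a varying subspace of fixed dimension.

For a finite-dimensional linear subspace $E\subset\HH$, let $G_E$ be the group of orthogonal operators on $\HH$ which fix every point of $E$. It contains the reflection $J_E:=2P_E-\mathrm{Id}$, whose set of fixed points is $E$.

\begin{definition}
A finite-dimensional linear subspace $E$ is an \emph{axis} of $K$ if $Q(K)=K$ for all $Q\in G_E$. For $n\ge1$, we denote by $\KK_n$ the family of convex subsets of $\HH$ which have an axis of dimension at most $n$. We call them sets of \emph{order at most $n$}.
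\end{definition}

\begin{example}
The family $\KK_n$ contains
\begin{enumerate}[(a)]
\item every nonempty polyhedron \eqref{eq:C} whose normals span a subspace of dimension at most $n$, in particular every one with $m\le n$;
\item every convex subset of an $n$-dimensional linear subspace, hence every convex set if $\dim\HH\le n$;
\item every nonempty intersection of $n$ closed balls.
\end{enumerate}
An axis is, respectively, the span of the normals, the given subspace, and the span of the centres.
\end{example}

Let $F$ be a finite-dimensional subspace which contains an axis of $K$. Then $J_F(K)=K$. By uniqueness of the projection, $J_FP_K(z)=P_K(z)$ for $z\in F$, that is, $P_K(z)\in F$. Consequently $K\cap F\ne\emptyset$ and
\begin{equation}\label{eq:section}
P_{K\cap F}(z)=P_K(z),\qquad\dist(z,K\cap F)=\dist(z,K)\qquad\text{for }z\in F.
\end{equation}

Fix $n$ and put $k:=\min\{2n+1,\dim\HH\}$. Given $v\in\HH$ and $K\in\KK_n$, choose an axis $E$ of $K$ with $\dim E\le n$. Then choose a $k$-dimensional subspace $F$ containing $E$ and $v$, and define
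\begin{equation}\label{eq:R}
R_\eps(v,K):=R^F_\eps(v,K\cap F).
\end{equation}

\begin{proposition}\label{prop:independent}
The point \eqref{eq:R} does not depend on the choice of $E$ and $F$.
\end{proposition}

\begin{proof}
Fix $E$ and let $E_v:=E+\R v$. Formula \eqref{eq:RF} commutes with linear isometries. Hence, for $Q\in G_{E_v}$,
\[
R^{Q(F)}_\eps(v,K\cap Q(F))=Q\,R^F_\eps(v,K\cap F).
\]
The choice $Q=J_{E_v}$ maps $F$ onto itself, and shows that $R^F_\eps(v,K\cap F)\in E_v$. So the right-hand side is the same for all $Q\in G_{E_v}$.

Every $k$-dimensional subspace $F'\supset E_v$ has the form $Q(F)$ with $Q\in G_{E_v}$: construct $Q$ in the finite-dimensional space $F+F'$ and extend it by the identity on the orthogonal complement. Thus, for fixed $E$, the point does not depend on $F$. For two axes $E,E'$ of dimension at most $n$ we can use a common subspace $F\supset E+E'+\R v$.
\end{proof}

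In particular, for fixed $n$ and $\eps$, the point $R_\eps(v,C(p))$ depends on the set $C(p)$ and not on its representation \eqref{eq:C}.

\section{Main results}\label{sec:main}

\begin{theorem}\label{th:main}
Let $\HH$ be a Hilbert space, $n\ge1$ and $\eps\in(0,1]$. The mapping $R_\eps:\HH\times\KK_n\to\HH$ given by \eqref{eq:R} has the following properties.
\begin{enumerate}[(i)]
\item For each $K\in\KK_n$, the mapping $R_\eps(\cdot,K)$ is an $\eps$-firm, hence nonexpansive, retraction onto $K$.
\item For all $v\in\HH$ and $K\in\KK_n$,
\begin{align*}
\|v-R_\eps(v,K)\|&\le(1+\eps)\dist(v,K),\\
\|R_\eps(v,K)-P_K(v)\|&\le\sqrt\eps\,\dist(v,K).
\end{align*}
\item The estimates \eqref{eq:main} and \eqref{eq:main2} hold for all $v_1,v_2\in\HH$ and $K_1,K_2\in\KK_n$. They remain true with $d_H$ replaced by $\delta_{v_2,\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $n+2\le2n+1$, the points $R_\eps(v_1,K)$ and $R_\eps(v_2,K)$ can be computed in one subspace $F$. So (i) follows from Propositions \ref{prop:finite} and \ref{prop:independent}. Assertion (ii) follows from Proposition \ref{prop:firm}, \eqref{eq:inK} and \eqref{eq:section}.

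Likewise, $R_\eps(v_2,K_1)$ and $R_\eps(v_2,K_2)$ can be computed in one subspace $F$, which contains $v_2$ and axes of both sets. By \eqref{eq:section},
\[
\delta_{v_2,\eps}(K_1\cap F,K_2\cap F)\le\delta_{v_2,\eps}(K_1,K_2).
\]
Since $5\sqrt k\le5\sqrt{3n}\le9\sqrt n$, the estimate \eqref{eq:set} gives
\[
\|R_\eps(v_2,K_1)-R_\eps(v_2,K_2)\|\le9\sqrt{n/\eps}\;\delta_{v_2,\eps}(K_1,K_2).
\]
Together with (i) for $K_1$, the triangle inequality and \eqref{eq:delta}, this proves (iii).
\end{proof}

The order $\sqrt{n/\eps}$ is forced by near-optimality alone. This is so even for a fixed point $v$ and for polyhedra in which only one inequality moves. The proof uses a discrete cube, as do the lower bounds for chasing convex bodies in \cite{FL}.

\begin{theorem}\label{th:lower}
Let $2\le n\le\dim\HH$ and $\eps\in(0,1]$. There is a finite family of polyhedra in $\KK_n$, each given by $2n-1$ inequalities, with the following property. Suppose that in each member $K$ a point $z(K)$ is chosen with $\|z(K)\|\le(1+\eps)\dist(0,K)$. Then two distinct members $K,K'$ satisfy
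\[
\|z(K)-z(K')\|\ge\frac17\sqrt{\frac{n-1}{\eps}}\;d_H(K,K').
\]
Consequently, no family of retractions satisfies \eqref{eq:main} with a constant smaller than $\frac27\sqrt{(n-1)/\eps}$ in front of $d_H$.
\end{theorem}

\begin{proof}
Let $M:=n-1$. Take orthonormal vectors $e_0,\dots,e_M$ and write $x_j:=\ip{x}{e_j}$. Put
\[
\kappa:=\sqrt{(1+\eps)^2-1},\qquad D:=\frac{\sqrt M}{\kappa},\qquad\lambda:=\frac{2\kappa}{\sqrt M}.
\]
For $s\in\{-1,1\}^M$ define
\[
K_s:=\Big\{x\in\HH\ \Big|\ |x_j|\le1\ (j=1,\dots,M),\quad x_0\ge D+\lambda\sum_{j=1}^M(1-s_jx_j)\Big\}.
\]
The point $De_0+\sum_js_je_j$ belongs to $K_s$ and has norm $\sqrt{D^2+M}=(1+\eps)D$. Hence $z^s:=z(K_s)$ satisfies
\[
z^s_0\le\|z^s\|\le(1+\eps)^2D=D+\lambda M/2.
\]
The last constraint of $K_s$ now gives $\sum_{j=1}^Ms_jz^s_j\ge M/2$ for every $s$.

Therefore, for some $j$, the mean of $s_jz^s_j$ over all $s$ is at least $1/2$. Group the sign vectors into pairs $s,s'$ which differ only in the $j$-th coordinate, with $s_j=1$. For at least one pair, $z^s_j-z^{s'}_j\ge1$.

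The translation by $2\lambda e_0$ maps $K_s$ into $K_{s'}$, and $K_{s'}$ into $K_s$. Thus
\begin{equation}\label{eq:pair}
\|z^s-z^{s'}\|\ge1,\qquad d_H(K_s,K_{s'})\le\frac{4\kappa}{\sqrt M}.
\end{equation}
Since $4\kappa\le4\sqrt{3\eps}\le7\sqrt\eps$, the first assertion follows.

Retractions satisfying \eqref{eq:main}, with any constant, are $\eps$-firm. By Proposition \ref{prop:firm}, their values at $0$ are admissible points $z(K)$. Taking $v_1=v_2=0$ gives the second assertion.
\end{proof}

\begin{remark}\label{rem:infinite}
The bound on the order in Theorem \ref{th:main} cannot be dropped. Let $\dim\HH=\infty$ and rescale the sets $K_s$ by $1/D$. Their distance from $0$ then lies in $[1,1+\eps]$, and \eqref{eq:pair} becomes
\[
\|z(K)-z(K')\|\ge\frac{\kappa}{\sqrt M}\ge\frac12\,d_H(K,K')^{1/2},\qquad d_H(K,K')\le\frac{4\kappa^2}{M}.
\]
Letting $M\to\infty$, we see that on the family of all polyhedra no choice of $(1+\eps)$-nearest points has a H\"older exponent larger than $1/2$.
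\end{remark}

We turn to the local problem studied in \cite{BR2,MNP}. For every positive $\eps$, the second-order condition \eqref{eq:graph} is no longer needed.

\begin{theorem}\label{th:local}
Let $C(p)\in\KK_n$ for $p\in\DD$. Let $\bar p\in\DD$, $\bar v\in\HH$, $\bar x=P_{C(\bar p)}(\bar v)$ and $\eps\in(0,1]$. Then conditions (A) and (B) below are equivalent.
\begin{enumerate}[(A)]
\item $C$ is Lipschitz-like around $(\bar p,\bar x)$.
\item There are $\eps$-firm retractions $R(\cdot,p)$ onto $C(p)$, a neighbourhood $W$ of the segment $[\bar x,\bar v]$, a neighbourhood $U$ of $\bar p$ and $\ell^0>0$ such that
\begin{multline}\label{eq:local}
\|(1-\eps)(v_1-v_2)-2[R(v_1,p_1)-R(v_2,p_2)]\|\\
\le(1+\eps)\|v_1-v_2\|+\ell^0\|p_1-p_2\|
\end{multline}
for all $(v_1,p_1),(v_2,p_2)\in W\times U$.
\end{enumerate}
Under (A) one can take $R(v,p)=R_\eta(v,C(p))$ with any sufficiently small $\eta\in(0,\eps]$.
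\end{theorem}

\begin{proof}
Assume (B). Let $p_1,p_2\in U$ and $z\in C(p_1)\cap W$. Then $R(z,p_1)=z$ and $R(z,p_2)\in C(p_2)$. With $v_1=v_2=z$, the estimate \eqref{eq:local} gives \eqref{eq:aubin} for $V=W$ and $\ell=\ell^0/2$.

Assume (A). Choose $r>0$, $\ell$ and $U$ such that \eqref{eq:aubin} holds when $V$ is the closed ball with centre $\bar x$ and radius $3r$. Every $v\in[\bar x,\bar v]$ has projection $\bar x$ onto $C(\bar p)$. We apply Lemma \ref{lem:appendix} (see Appendix) with $K=C(\bar p)$, $L=C(p)$ and $\delta=\ell\|p-\bar p\|$. After shrinking $U$ we obtain
\[
\|P_{C(p)}(v)-\bar x\|\le r\qquad\text{for all }v\in[\bar x,\bar v],\ p\in U.
\]
Let $W$ be the open $r$-neighbourhood of the segment. For $(v,p)\in W\times U$ we then have
\[
\|P_{C(p)}(v)-\bar x\|\le2r,\qquad\dist(v,C(p))\le\|\bar v-\bar x\|+3r.
\]

Take $\eta\in(0,\eps]$ with $\sqrt\eta\,(\|\bar v-\bar x\|+3r)\le r$. Then $C(p)^{v,\eta}\subset V$ for $(v,p)\in W\times U$. Hence
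\[
\delta_{v,\eta}(C(p_1),C(p_2))\le\ell\|p_1-p_2\|\qquad\text{for }v\in W,\ p_1,p_2\in U.
\]
By Theorem \ref{th:main}, the mapping $R(v,p):=R_\eta(v,C(p))$ satisfies \eqref{eq:firm} and \eqref{eq:local} with $\eta$ in place of $\eps$, where $\ell^0=18\ell\sqrt{n/\eta}$. Replacing $\eta$ by $\eps$ increases the left-hand sides by at most $(\eps-\eta)\|v_1-v_2\|$, and the right-hand sides by exactly this amount. This proves (B).
\end{proof}

For polyhedra with a strictly feasible point no rank condition is needed. In particular, the next corollary applies to Example \ref{ex:Robinson}.

\begin{corollary}
Let $C(p)$ be given by \eqref{eq:C}, with $I_1=\emptyset$ and locally Lipschitz data. Let $n=\min\{m,\dim\HH\}$ and $\eps\in(0,1]$. Assume that some $\hat x\in\HH$ satisfies $\ip{\hat x}{g_i(\bar p)}<f_i(\bar p)$ for all $i$. Then $\bar p$ has a neighbourhood $U$ such that, for every bounded $W\subset\HH$, the mapping $R(v,p):=R_\eps(v,C(p))$ satisfies \eqref{eq:local} on $W\times U$ with some $\ell^0$.
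\end{corollary}

\begin{proof}
Choose $\tau>0$ and $U$ such that, on $U$, the data are Lipschitz and $\ip{\hat x}{g_i(p)}\le f_i(p)-\tau$ for all $i$. Let $v\in W$, $p_1,p_2\in U$ and $z\in C(p_1)^{v,\eps}$. Then $\|z-v\|\le2\|\hat x-v\|$, so $z$ stays in a bounded set. Hence
\[
\ip{z}{g_i(p_2)}-f_i(p_2)\le\beta:=c\|p_1-p_2\|\qquad\text{for all }i,
\]
with $c$ independent of $v,z,p_1,p_2$. The point $(\tau z+\beta\hat x)/(\tau+\beta)$ belongs to $C(p_2)$, and its distance from $z$ is at most $\beta\|z-\hat x\|/\tau$. Thus $\delta_{v,\eps}(C(p_1),C(p_2))$ is at most a constant times $\|p_1-p_2\|$, and Theorem \ref{th:main}(iii) applies.
\end{proof}

On a polyhedron, $R_\eps$ coincides with the projection, for small $\eps$, at every point where strict complementarity holds.

\begin{proposition}
Let $K$ be a polyhedron of the form \eqref{eq:C} whose normals $g_i$ span a subspace of dimension at most $n$. Let $x=P_K(v)$, and let $I(x)$ be the set of indices active at $x$. Assume that
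\[
v-x=\sum_{i\in I(x)}\lambda_ig_i\qquad\text{with }\lambda_i>0\text{ for }i\in I(x)\cap I_2.
\]
Then $R_\eps(v,K)=P_K(v)$ for all sufficiently small $\eps$.
\end{proposition}

\begin{proof}
We may assume that $d:=\|v-x\|>0$. We work in a subspace $F$ containing $v$ and all $g_i$. Let $Z$ be the orthogonal complement in $F$ of the active normals. The vector $u_0=(x-v)/d$ is orthogonal to $Z$. For small $\theta\in F$ put
\[
c:=\sqrt{1-\|P_Z\theta\|^2},\qquad y:=x+(d/c)P_Z\theta.
\]
Then $y\in K$, the active index set at $y$ is $I(x)$, and
\[
\theta-\frac{y-v}{\|y-v\|}=\theta-P_Z\theta-cu_0.
\]
This vector lies in the span of the active normals and tends to $(v-x)/d$ as $\theta\to0$. So, for small $\theta$, it is a combination of these normals with positive coefficients for $i\in I(x)\cap I_2$. Hence it belongs to $N(y;K)$, and $y$ solves the concave problem \eqref{eq:w}. Since $y-x$ is an odd function of $\theta$, the mean \eqref{eq:RF} equals $x$ for small $\eps$.
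\end{proof}

The last two corollaries depend on the coefficient of $\|v_1-v_2\|$ in \eqref{eq:main2} being exactly $1$. In both we assume that $C(p)\in\KK_n$ for $p\in\DD$ and
\begin{equation}\label{eq:Lip}
d_H(C(p_1),C(p_2))\le\ell\|p_1-p_2\|\qquad\text{for all }p_1,p_2\in\DD.
\end{equation}
The first is a Kirszbraun theorem with moving constraints. The loss in the Lipschitz constant is additive and vanishes with $\ell$.

\begin{corollary}
Let $\DD$ be a subset of a Hilbert space and let \eqref{eq:Lip} hold. Every $\lambda$-Lipschitz selection of $C$ defined on a subset of $\DD$ extends to a selection on $\DD$ with Lipschitz constant at most $\lambda+9\sqrt n\,\ell$.
\end{corollary}

\begin{proof}
By the Kirszbraun--Valentine theorem \cite{Val}, a $\lambda$-Lipschitz mapping from a subset of a Hilbert space into $\HH$ has a $\lambda$-Lipschitz extension $\varphi$ to the whole space. By Theorem \ref{th:main}, $p\mapsto R_1(\varphi(p),C(p))$ is the required selection.
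\end{proof}

The second concerns quasi-variational inequalities, written as fixed point problems $x=P_{C(x)}(\Phi(x))$. Typically $\Phi=\mathrm{Id}-tT$, where $T$ is Lipschitz and strongly monotone and $t>0$ is small. The contraction factor of $\Phi$ may then be arbitrarily close to $1$.

\begin{corollary}
Let $\DD=\HH$, let \eqref{eq:Lip} hold, and let $\Phi:\HH\to\HH$ be $q$-Lipschitz. Let $\eps\in(0,1]$ and assume that $q':=q+9\ell\sqrt{n/\eps}<1$. Then the iteration
\[
x_{j+1}=R_\eps(\Phi(x_j),C(x_j))
\]
converges linearly, from every starting point, to one and the same point $x_\eps\in C(x_\eps)$. Every solution $x^*$ of $x=P_{C(x)}(\Phi(x))$ satisfies
\[
\|x^*-x_\eps\|\le\frac{\sqrt\eps}{1-q'}\,\|\Phi(x^*)-x^*\|.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:main2}, the mapping $\Psi(x):=R_\eps(\Phi(x),C(x))$ is a $q'$-contraction. By Theorem \ref{th:main}(ii), $\|\Psi(x^*)-x^*\|\le\sqrt\eps\,\|\Phi(x^*)-x^*\|$. Both assertions follow from the Banach fixed point theorem.
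\end{proof}

\section{Conclusion}\label{sec:conclusion}

The estimate \eqref{eq:BR} forces a retraction to be the metric projection, and it can fail for strictly feasible polyhedra with smooth data. With an arbitrarily small loss $\eps$, it holds for an explicit retraction onto every Lipschitz moving convex set of order at most $n$. This retraction is nonexpansive and does not depend on the representation of the set. For $2\le n\le\dim\HH$, the best constant in front of the Hausdorff distance in \eqref{eq:main} lies between $\frac27\sqrt{(n-1)/\eps}$ and $18\sqrt{n/\eps}$. Locally, Lipschitz-likeness of the moving set is necessary and sufficient.

We have not optimized the absolute constants. The estimates concern the exact integral \eqref{eq:RF}, and we make no claim about its approximation by finitely many tilts.

\section{Appendix}

The following lemma is a form of the known continuity of projections onto Lipschitz-like moving sets (cf.\ \cite[Lemma 6.2]{MNP}). We include a proof because we need uniformity in $v$.

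\begin{lemma}\label{lem:appendix}
Let $K,L\subset\HH$ be convex, $\bar x=P_K(v)$, $d=\|v-\bar x\|$ and $0\le\delta<r$. Assume that $\dist(\bar x,L)\le\delta$, and that $\dist(z,K)\le\delta$ for all $z\in L$ with $\|z-\bar x\|\le r$. If $(r-\delta)^2>4\delta(d+\delta)$, then $\|P_L(v)-\bar x\|\le r$.
\end{lemma}

\begin{proof}
Suppose that $\|P_L(v)-\bar x\|>r$. Both $P_L(\bar x)$ and $P_L(v)$ lie within distance $d+\delta$ of $v$, and $\|P_L(\bar x)-\bar x\|\le\delta<r$. So the segment joining them contains a point $z\in L$ with $\|z-\bar x\|=r$ and $\|z-v\|\le d+\delta$.

The point $z':=P_K(z)$ satisfies $\|z'-\bar x\|\ge r-\delta$ and $\|z'-v\|\le d+2\delta$. By \eqref{eq:pyth}, $d^2+(r-\delta)^2\le(d+2\delta)^2$, which contradicts the assumption.
\end{proof}

\end{document}
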